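# A SHORT PROOF OF CONSISTENCY FOR SPACINGS ESTIMATORS OF NORMAL MIXTURE DENSITIES

Claude

*Autonomous unpublished manuscript*

Roeder's theorem on strong $L_1$ consistency of the method of spacings is given a short, elementary proof. As in that theorem, the data come from a normal mean mixture with positive kernel variance and a compactly supported mixing distribution. The spacings criterion is written exactly as a log likelihood ratio at points that interlace the sample, and one integration by parts then handles all mixing distributions at once. No law of the iterated logarithm or entropy bound is needed. The proof applies to any sequence of fitted mixtures whose bandwidths satisfy $h_n(n/\log n)^{1/2}\to\infty$ and whose centered log product of spacings is at least $-o(n)$. Both conditions are weaker than the original ones.

*AMS subject classifications.* Primary 62G07; secondary 62G20, 62G30.

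*Key words and phrases.* Bounded variation, normal mixtures, spacings, strong consistency.

## 1. Introduction.

Write $\varphi_h$ for the $N(0,h^2)$ density. A probability measure $Q$ on the line and a bandwidth $h>0$ determine the mixture density

$$f(x;Q,h)=\int\varphi_h(x-\theta)\,Q(d\theta).\tag{1.1}$$

Let $X_1,X_2,\dots$ be independent observations from $f_0=f(\cdot\,;Q_0,h_0)$. When neither $Q_0$ nor $h_0$ is known, the likelihood is unbounded. Geman and Hwang (1982) dealt with this by sieves. Roeder (1992) proposed to let the data choose $h$ through the product of spacings, a criterion introduced for parametric problems by Cheng and Amin (1983) and Ranneby (1984).

To describe her estimator, let $I_k=(X_{(k)},X_{(k+1)})$, $1\le k\le n-1$, be the gaps between the ordered values of $X_1,\dots,X_n$. Let $F(I_k;Q,h)$ be the integral of (1.1) over $I_k$, and put

$$\mathrm{LPS}(Q,h)=\frac1\sigma\sum_{k=1}^{n-1}\bigl[\log F(I_k;Q,h)+\log(n+1)+\gamma\bigr].\tag{1.2}$$

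Here $\gamma$ is Euler's constant and $\sigma=(\pi^2/6-1)^{1/2}$. The estimator is $f(\cdot\,;\hat Q_{\hat h_n},\hat h_n)$, where $\hat Q_h$ maximizes $\mathrm{LPS}(\cdot,h)$ and $\hat h_n$ may depend on the data. Roeder's main theorem, restated in Section 2, gives conditions on $\hat h_n$ under which the estimator is consistent when $Q_0$ has compact support.

The original proof has two parts. The first is a law of the iterated logarithm (LIL) for mixture log likelihoods, uniform over bounded bandwidths and over mixing distributions on a fixed compact interval. It is derived from the weighted empirical process LIL of James (1975) by a convexity analysis of level sets. The second part passes from likelihoods to spacings, using a bound on the extreme observations, a Taylor expansion and another LIL, for log spacings. Later consistency theorems for spacings estimators, with applications to shape-restricted families, appear in Shao and Hahn (1999) and Shao (2001). We know of no other published proof of Roeder's theorem.

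Two observations shorten the argument. The first concerns the mean value theorem, which turns each ratio of spacings into a ratio of densities at an intermediate point [Roeder (1992), (4.1)]. These points need not be moved back to the observations. Their empirical distribution function is within $1/n$ of that of the sample, so they can take the place of the sample. The second is that $\int|f'|\le 1/h$ for every mixture (1.1). Hence, for $b>0$, the function $\log(f+b)$ has total variation at most $1/(bh)$, whatever $Q$ may be.

These observations let us use an argument that Pal, Woodroofe and Meyer (2007, Section 3) devised for maximum likelihood estimation of unimodal densities. The addition of $b$, the three-term decomposition, the use of integration by parts and the Hellinger bound in Section 4 are adapted from them [see also van de Geer (1993) and Cule and Samworth (2010)]. The integration by parts bound is a form of Koksma's inequality [Kuipers and Niederreiter (1974), Chapter 2]. Our contribution is the reduction of the spacings problem to this argument, which is written out in full below.

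Section 2 states the results. Section 3 contains the interlacing lemma, and Section 4 proves consistency. The Appendix supplies short proofs of two classical strong laws, neither of which involves the estimator.

## 2. Major results.

Throughout, $h_0>0$ and $Q_0$ is supported in $[-a,a]$ for some $a<\infty$.

**THEOREM 2.1** [Roeder (1992)]. *Let $\hat h_n$ be a bounded sequence of positive bandwidths, which may be random. Assume that, almost surely,*

$$\text{(i)}\quad \hat h_n(n/\log\log n)^{1/4}\to\infty,\qquad\qquad\text{(ii)}\quad n^{-1}\mathrm{LPS}(\hat Q_{\hat h_n},\hat h_n)\to0.$$

*Then $\int|f(\cdot\,;\hat Q_{\hat h_n},\hat h_n)-f_0|\to0$ almost surely.*

We prove the following stronger statement.

**THEOREM 2.2.** *With $f_0$ as above, there is an event of probability 1 on which the following holds. For every sequence of probability measures $Q_n$ on the line and numbers $h_n>0$ such that*

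$$\text{(i}'\text{)}\quad h_n(n/\log n)^{1/2}\to\infty,\qquad\qquad\text{(ii}'\text{)}\quad \liminf_n n^{-1}\mathrm{LPS}(Q_n,h_n)\ge0,$$

*we have $\int|f(\cdot\,;Q_n,h_n)-f_0|\to0$.*

Since (i) implies (i′) and (ii) implies (ii′), Theorem 2.1 follows on taking $h_n=\hat h_n$ and $Q_n=\hat Q_{\hat h_n}$. The measures $Q_n$ are unrestricted, so it does not matter whether $\hat Q_h$ maximizes over all mixing distributions or only over those on $[-a,a]$.

## 3. Behavior of the spacings function.

Let $P$ be the distribution with density $f_0$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. For a probability measure $G$ we write $Gg=\int g\,dG$ and $G(t)=G((-\infty,t])$. The Kolmogorov distance is denoted by $\|G-P\|=\sup_t|G(t)-P(t)|$.

**LEMMA 3.1.** *Suppose that $n\ge2$ and the observations are distinct. For each $f=f(\cdot\,;Q,h)$ there is a finitely supported probability measure $G$ such that*

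$$G\log\frac f{f_0}=\frac{\sigma}{n-1}\bigl[\mathrm{LPS}(Q,h)-\mathrm{LPS}(Q_0,h_0)\bigr],\tag{3.1}$$

$$\|G-P_n\|\le\frac1n,\qquad Gx^4\le4P_nx^4.\tag{3.2}$$

PROOF. Both densities are positive and continuous. Cauchy's mean value theorem therefore gives points $\xi_k\in I_k$ with

$$\frac{F(I_k;Q,h)}{F(I_k;Q_0,h_0)}=\frac{f(\xi_k)}{f_0(\xi_k)}.$$

Let $G$ put mass $1/(n-1)$ at each $\xi_k$. Taking logarithms and averaging gives (3.1).

If $X_{(j)}\le t<X_{(j+1)}$, then $P_n(t)=j/n$, while $G(t)$ is $(j-1)/(n-1)$ or $j/(n-1)$. Both values are within $1/n$ of $j/n$. For $t<X_{(1)}$ and for $t\ge X_{(n)}$, the two distribution functions agree. Finally, summing $\xi_k^4\le X_{(k)}^4+X_{(k+1)}^4$ over $k$ gives $(n-1)Gx^4\le2nP_nx^4$. □

## 4. Consistency proof.

The support condition on $Q_0$ gives

$$\varphi_{h_0}(|x|+a)\le f_0(x)\le\varphi_{h_0}\bigl((|x|-a)_+\bigr).$$

Consequently, for some constant $C$,

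$$(\log f_0(x))^2\le C(1+x^4),\qquad Px^4<\infty,\qquad\int\sqrt{f_0}<\infty.\tag{4.1}$$

PROOF OF THEOREM 2.2. By Lemma A.1 and the strong law of large numbers, almost every sample sequence has distinct terms and satisfies

$$\|P_n-P\|=O\bigl((\log n/n)^{1/2}\bigr),\qquad n^{-1}\mathrm{LPS}(Q_0,h_0)\to0,\qquad\sup_nP_nx^4<\infty.\tag{4.2}$$

Fix such a sample sequence. The rest of the argument is deterministic.

Let $(Q_n,h_n)$ satisfy (i′) and (ii′). Put $f_n=f(\cdot\,;Q_n,h_n)$, and let $G_n$ be the measure that Lemma 3.1 assigns to $f_n$. By that lemma, (4.2) and (ii′),

$$\|G_n-P\|=O\bigl((\log n/n)^{1/2}\bigr),\qquad\liminf_nG_n\log\frac{f_n}{f_0}\ge0,\qquad\sup_nG_nx^4<\infty.\tag{4.3}$$

Fix $b>0$. Since $\log f_n\le\log(f_n+b)$,

$$G_n\log\frac{f_n}{f_0}\le(G_n-P)\log(f_n+b)+(P-G_n)\log f_0+P\log\frac{f_n+b}{f_0}.\tag{4.4}$$

*The first term tends to zero.* Differentiating (1.1) under the integral sign gives

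$$\int|f_n'|\le\int|\varphi_{h_n}'|=2\varphi_{h_n}(0)\le\frac1{h_n}.$$

Thus $g=\log(f_n+b)$ is bounded and continuously differentiable, with $\int|g'|\le1/(bh_n)$. Integration by parts yields

$$|(G_n-P)g|=\left|\int\bigl[G_n(t)-P(t)\bigr]g'(t)\,dt\right|\le\frac{\|G_n-P\|}{bh_n},$$

which tends to zero by (4.3) and (i′).

*The second term tends to zero.* By (4.3), $G_n\to P$ weakly. The fixed function $\log f_0$ is continuous. It is uniformly integrable with respect to the $G_n$, because $\sup_nG_n(\log f_0)^2<\infty$ by (4.1) and (4.3). Hence $G_n\log f_0\to P\log f_0$.

*The third term controls the distance.* Put

$$H_n^2=\int\bigl(\sqrt{f_n}-\sqrt{f_0}\bigr)^2=2-2\int\sqrt{f_nf_0}.$$

The inequalities $\log u\le2(\sqrt u-1)$ and $\sqrt{f_n+b}\le\sqrt{f_n}+\sqrt b$ give

$$P\log\frac{f_n+b}{f_0}\le2\int\sqrt{(f_n+b)f_0}-2\le-H_n^2+2\sqrt b\int\sqrt{f_0}.$$

The left side of (4.4) has nonnegative lower limit, so the three estimates together imply

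$$\limsup_nH_n^2\le2\sqrt b\int\sqrt{f_0}.$$

Letting $b\downarrow0$ shows that $H_n\to0$. By the Cauchy–Schwarz inequality,

$$\int|f_n-f_0|=\int\bigl|\sqrt{f_n}-\sqrt{f_0}\bigr|\bigl(\sqrt{f_n}+\sqrt{f_0}\bigr)\le2H_n\to0.\qquad\square$$

## APPENDIX

Both parts of the next lemma are known, and the proofs are the standard ones. For strong laws for log spacings in greater generality, see Shao and Hahn (1995) and Ekström (1999).

**LEMMA A.1.** *With probability 1,*

$$\text{(a)}\quad\|P_n-P\|=O\bigl((\log n/n)^{1/2}\bigr),\qquad\qquad\text{(b)}\quad n^{-1}\mathrm{LPS}(Q_0,h_0)\to0.$$

PROOF. (a) Choose $t_j$ with $P(t_j)=j/n$ for $1\le j\le n-1$. By monotonicity,

$$\|P_n-P\|\le n^{-1}+\max_j|P_n(t_j)-P(t_j)|.$$

Hoeffding's (1963) inequality states that a binomial proportion based on $n$ trials differs from its mean by more than $s$ with probability at most $2e^{-2ns^2}$. The maximum therefore exceeds $(2\log n/n)^{1/2}$ with probability at most $2n^{-3}$. Now apply the Borel–Cantelli lemma.

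(b) The numbers $F(I_k;Q_0,h_0)$ are the interior spacings of a uniform sample of size $n$. They have the joint law of $E_k/(E_0+\dots+E_n)$, $1\le k\le n-1$, where the $E_k$ are independent standard exponential variables [Pyke (1965)]. So, for each $n\ge2$, the variable $T_n=\sigma\,\mathrm{LPS}(Q_0,h_0)/(n-1)$ has the law of

$$\frac1{n-1}\sum_{k=1}^{n-1}(\log E_k+\gamma)-\log\left(1+\frac1{n+1}\sum_{k=0}^n(E_k-1)\right).$$

The mean of $\log E_k$ is $\Gamma'(1)=-\gamma$. Thus $\log E_k+\gamma$ and $E_k-1$ are centered, and both have finite fourth moments. An average of $m$ independent copies of a centered variable $Y$ has fourth moment at most $3\,\mathbb EY^4/m^2$. Markov's inequality, applied to the two averages, gives $\Pr(|T_n|>\varepsilon)=O(n^{-2})$ for each $\varepsilon>0$. The Borel–Cantelli lemma, which needs only the law of each $T_n$ separately, shows that $T_n\to0$ almost surely. □
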